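\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dK}{\mathrm d_K}
\newcommand{\dW}{\mathrm d_W}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fb}{\overline F}
\newcommand{\N}{\mathsf N}
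\newcommand{\cA}{\mathcal A}

\title{Convergence rates for the extreme value theorem\\ under $\rho$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costac\`eque and Privault recently obtained the rate $1/n+|A(a_n)|$ for the Fr\'echet approximation of the maximum of $n$ independent continuous random variables whose tail is second-order regularly varying with auxiliary function $A$. We remove both independence and continuity. For a stationary $\rho$-mixing sequence, the tail is replaced by the reciprocal $H$ of the mean waiting time for an exceedance, and $1/n$ by the Ces\`aro mean $\eps(n)$ of the mixing coefficients. For every regular rate that is no faster than $\eps(n)$, we give a condition on $H$ which is necessary and sufficient for that rate in Kolmogorov distance. The same rate then holds for moments of the positive part of order less than the tail index $\alpha$, and in Wasserstein distance if $\alpha>1$ and the negative part is integrable. The term $\eps(n)$ is optimal under polynomial mixing, and it is of order $1/n$ when the coefficients are summable. In the summable case, if $H$ is second-order regularly varying and the conditional probabilities describing clusters converge, we prove an Edgeworth expansion which gives the exact asymptotics of these distances.
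\end{abstract}

\section{Introduction}

Let $(X_i)_{i\in\Z}$ be a strictly stationary sequence with marginal distribution function $F$ and tail $\Fb=1-F$, and let $M_n=\max(X_1,\dots,X_n)$. When the $X_i$ are independent, $Z_n=M_n/a_n$ converges in law, for suitable $a_n>0$, to a Fr\'echet variable $Z$ with distribution function $\Phi_\alpha(x)=\exp(-x^{-\alpha})$, $x>0$, exactly when $\Fb$ is regularly varying with index $-\alpha$. This limit theorem underlies the block maxima method, whose bias is governed by the speed of convergence. The method is mostly applied to time series, in which large values come in clusters. Its analysis then needs control of moments of $Z_n$ as well as of its distribution function; in \cite{BS18}, for instance, such control is a hypothesis.

For independent variables the speed is well understood. Uniform rates are given in \cite{Smi82}, exact rates and Edgeworth expansions in \cite{dHR96,CJ01}, and Wasserstein estimates by quantile coupling in \cite{BDV21}. Stein's method was applied in \cite{MPS25} to laws with a density. Most recently, Costac\`eque and Privault \cite[Theorem~3.1]{CP26} used the generator of a max-stable semigroup to prove that
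\begin{equation}\label{eq:CP}
\sup_{h\in\mathcal H}|\E[h(Z_n)]-\E[h(Z)]|\le C\Big(\frac1n+|A(a_n)|\Big)
\end{equation}
for classes $\mathcal H$ that include Lipschitz functions when $\alpha>1$ and powers of order less than $\alpha$. They assume that $F$ is continuous and that $\Fb$ is second-order regularly varying with parameter $\rho<0$ and auxiliary function $A$. If $F$ has atoms, a term due to ties is added, and their Wasserstein bound becomes the right-hand side of \eqref{eq:CP} raised to a power smaller than $1-1/\alpha$.

Less is known under dependence. O'Brien \cite{OBr87} showed that, under mixing conditions, $M_n$ behaves like the maximum of independent variables drawn from a \emph{phantom} distribution function; see also \cite{DJL15}. Error bounds for the distribution function of $M_n$ were obtained for Gaussian sequences \cite{Roo83}, for $m$-dependent sequences \cite{Hai99}, for chain-dependent sequences \cite{MS01}, and by the Stein--Chen method \cite{Smi88}. Since $M_n\le y$ means that the first exceedance of $y$ occurs after time $n$, exponential approximations of hitting times are also relevant. Aldous and Brown \cite{AB92} obtained an error of order $1/T$, where $T$ is the mean hitting time, for reversible Markov chains, and Keller \cite{Kel12} obtained sharp errors from spectral assumptions on a transfer operator. The bounds based on mixing coefficients \cite{Aba04,AS11,FFT15} discard a gap between blocks, and pay for the length of that gap. We know of no analogue of \eqref{eq:CP} for a general class of mixing sequences.

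In this paper we prove \eqref{eq:CP} for $\rho$-mixing sequences, determine when it holds, and compute its leading term. Let $\lambda_l\to0$ be the maximal correlation coefficients of the sequence, and set
\[
\tau_y=\min\{i\ge1:X_i>y\},\qquad H(y)=\frac1{\E[\tau_y]},\qquad
\eps(n)=\frac{1+\lambda_1+\dots+\lambda_n}{n}.
\]
We normalize by $a_n=\inf\{y:H(y)\le1/n\}$. For independent variables $H=\Fb$ and $\eps(n)=1/n$, so that the setting of \cite{CP26} is a special case.

Our first result, Theorem~\ref{thm:main}, concerns regular rates $r$ with $\eps=O(r)$. It states that the Kolmogorov distance is $O(r(n))$ if and only if $H$ is regularly varying with a remainder of the corresponding order, and that a non-uniform bound of order $r(n)$ then holds. In particular, if $H$ is second-order regularly varying with $\rho\le0$, if $\alpha>1$ and if the negative part of $X_1$ is integrable, then
\[
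\dW(Z_n,Z)=O\big(\eps(n)+|A(a_n)|\big),
\]
whether or not ties occur. When $\sum\lambda_l<\infty$ this is the rate \eqref{eq:CP}, with no logarithmic loss. Proposition~\ref{prop:sharp} shows that $\eps(n)$ cannot be improved when $\lambda_l=O(l^{-\nu})$, $0<\nu\le1$. Thus $\lambda_l=O(1/l)$ does not suffice for the rate $1/n$.

Our second result, Theorem~\ref{thm:exp}, assumes that $\sum\lambda_l<\infty$, that $H$ is second-order regularly varying, and that $\P(M_j\le y\mid X_0>y)$ converges as $y\to\infty$ for each $j$. It gives the expansion
\[
\P(Z_n\le x)=\Phi_\alpha(x)\Big(1-A(a_n)\,x^{-\alpha}\frac{x^\rho-1}{\rho}
-\frac{\kappa x^{-\alpha}+(\frac12-\kappa)x^{-2\alpha}}{n}\Big)+o\Big(\frac1n+|A(a_n)|\Big)
\]
in a weighted uniform norm. The constant $\kappa$ measures the duration of a cluster and vanishes for independent variables. As an application of the first result, we also obtain the rate $1/n$ for autoregressions with symmetric stable noise.

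For independent variables, our bounds remove the tie term from \cite{CP26}, but they are close to what the methods of \cite{Smi82,CJ01,BDV21} provide. The main novelty is the dependent case. We do not treat mixing sequences that fail to be $\rho$-mixing, nor the H\"older distance studied in \cite[Section~4]{CP26}.

The proofs apply Stein's method to $\tau_y$ instead of $M_n$. We compare $\tau_y$ with its equilibrium distribution, following the approach to geometric and exponential approximation of \cite{Pek96,PR11}. The error is a sum of covariances between adjacent blocks. Instead of discarding a gap, we split each block dyadically, as is classical for sums of $\rho$-mixing variables \cite{Ibr75}. The pieces that are close to the common boundary have small probability, and the others are weakly correlated. The passage from local to global estimates on $H$ is the usual argument for slow variation with remainder, as in \cite{Smi82}.

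Section~\ref{s2} fixes the notation. Section~\ref{s3} contains the bounds, their converse and their optimality. Section~\ref{s4} contains the expansion and shows how to compute $H$.

\section{Preliminaries and notation}\label{s2}

\subsection{Probability metrics}

For real random variables $U$ and $V$, the Kolmogorov and Wasserstein distances are
\[
\dK(U,V)=\sup_{x\in\R}|\P(U\le x)-\P(V\le x)|,\qquad
\dW(U,V)=\int_\R|\P(U\le x)-\P(V\le x)|\dif x .
\]
For integrable variables, the second is the supremum of $|\E[h(U)]-\E[h(V)]|$ over $1$-Lipschitz $h$. We put $\Phi_\alpha(x)=0$ for $x\le0$, and write $x_\pm=\max(\pm x,0)$. Non-uniform bounds are expressed with the weights
\[
\omega_{\beta,K}(x)=\min(x^{K},x^{-\beta})\quad(x>0),\qquad \omega_{\beta,K}(x)=0\quad(x\le0).
\]

\subsection{Mixing coefficients and the mean waiting time}

Let $\cA_{\le k}$ and $\cA_{\ge k}$ be the $\sigma$-fields generated by $(X_i)_{i\le k}$ and $(X_i)_{i\ge k}$. For $l\ge1$, let $\lambda_l$ be the smallest number such that
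\[
|\Cov(U,V)|\le\lambda_l\sqrt{\Var(U)\Var(V)},\qquad U\in L^2(\cA_{\le0}),\ V\in L^2(\cA_{\ge l}).
\]
These are the usual $\rho$-mixing coefficients; we keep the letter $\rho$ for the second-order parameter. They are nonincreasing, and unchanged by time reversal.

\medskip\noindent
\textbf{Standing assumption.} \emph{The sequence $(X_i)$ is strictly stationary, $\lambda_l\to0$, and $F(y)<1$ for all $y\in\R$.}
\medskip

The coefficients are summable for $m$-dependent sequences, and for instantaneous functions of Markov chains whose transition operator has norm less than one on centered $L^2$ functions; see \cite{Bra05}. For real $t\ge1$ we set
\[
\Lambda(t)=1+\int_0^t\lambda_{\lceil u\rceil}\dif u,\qquad \eps(t)=\frac{\Lambda(t)}t .
\]
Then $\Lambda$ is nondecreasing, $\eps$ decreases to $0$, and $\eps(t)\ge1/t$.

Let $T(y)=\E[\tau_y]=\sum_{n\ge0}\P(M_n\le y)$, where $M_0=-\infty$, and let $H=1/T$. Lemma~\ref{lem:decay} shows that $T$ is finite. It is therefore nondecreasing and right-continuous, and $\P(M_n\le y)\ge1-n\Fb(y)$ gives
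\begin{equation}\label{eq:H2F}
H(y)\le2\Fb(y).
\end{equation}
In particular $a_n=\inf\{y:T(y)\ge n\}$ tends to infinity. We write $Z_n=M_n/a_n$ for $n$ large enough that $a_n>0$.

In the examples we bound $\lambda_l$ by the following classical fact, used in a similar way in \cite{DKS01}. If $W_1,\dots,W_k$ are i.i.d.\ and $g$ is a square-integrable symmetric function of them, then
\begin{equation}\label{eq:sym}
\Var(\E[g\mid W_1])\le\Var(g)/k .
\end{equation}
Indeed, the variables $\E[g\mid W_j]-\E[g]$ have equal norms and are projections of $g-\E[g]$ on orthogonal subspaces.

\subsection{Regular variation and rate functions}

If $H$ is regularly varying with index $-\alpha$, Potter's bounds \cite[Proposition~B.1.9]{dHF06} give, for each $\delta>0$ and all large $t$,
\begin{equation}\label{eq:potter}
\tfrac12x^{-\alpha-\delta}\le H(tx)/H(t)\le2x^{-\alpha+\delta},\qquad x\ge1 .
\end{equation}
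For $\rho\le0$, we write $H\in\mathrm{2RV}_{-\alpha,\rho}$ if there is a measurable function $A\to0$, eventually of constant sign, such that
\begin{equation}\label{eq:2RV}
\frac{H(tx)}{H(t)}=x^{-\alpha}\Big(1+A(t)\frac{x^\rho-1}{\rho}\Big)+o(A(t)),\qquad t\to\infty,
\end{equation}
for every $x>0$. The fraction means $\log x$ when $\rho=0$. Then $|A|$ is regularly varying with index $\rho$ and \eqref{eq:2RV} holds locally uniformly in $x$; see \cite[Section~2.3 and Appendix~B.2]{dHF06}. We also include the case where $H(t)=ct^{-\alpha}$ for large $t$, with $A=0$.

A \emph{rate function} is a function $r:[1,\infty)\to(0,\infty)$ tending to $0$ such that, for some $k>0$ and every $\delta>0$,
\begin{equation}\label{eq:rate}
C_\delta^{-1}s^{-k}\le r(st)/r(t)\le C_\delta\, s^{\delta},\qquad s,t\ge1 .
\end{equation}
The function $\eps$ is a rate function. So is any regularly varying function that tends to $0$ and is locally bounded away from $0$ and $\infty$, and so is the sum of two rate functions.

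\section{Bounds using the mean waiting time}\label{s3}

\subsection{Main results}

The following theorem replaces second-order regular variation by a condition that is also necessary.

\begin{theorem}\label{thm:main}
Under the standing assumption, let $\alpha>0$ and let $r$ be a rate function with $\eps(t)=O(r(t))$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item As $t\to\infty$,
\[
\sup_{1\le x\le2}\Big|\frac{H(tx)}{H(t)}-x^{-\alpha}\Big|=O\big(r(T(t))\big).
\]
\item There are numbers $b_n>0$ and $0<u<v$ such that
\[
\sup_{u\le x\le v}|\P(M_n\le b_nx)-\Phi_\alpha(x)|=O(r(n)).
\]
\item For all $\beta\in(0,\alpha)$ and $K>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$ and $x\in\R$,
\begin{equation}\label{eq:main}
|\P(Z_n\le x)-\Phi_\alpha(x)|\le Cr(n)\,\omega_{\beta,K}(x)+Cn^{-K}F(a_nx)\ind_{\{a_nx\le1\}} .
\end{equation}
\end{enumerate}
When they hold, (iii) remains true if $a_n$ is replaced by any $b_n>0$ with $nH(b_n)=1+O(r(n))$. Every sequence as in (ii) has this property.
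\end{theorem}

Thus a rate on one interval, however short, implies the same rate in each of the following senses.

\begin{corollary}\label{cor:metrics}
Suppose that the equivalent statements of Theorem~\ref{thm:main} hold. Then each of the following quantities is $O(r(n))$, also when $a_n$ is replaced by $b_n$ as above:
\begin{enumerate}[(a)]
\item $\dK(Z_n,Z)$;
\item $\dW(Z_n,Z)$, if $\alpha>1$ and $\E[(X_1)_-]<\infty$;
\item $|\E[(Z_n)_+^b]-\E[Z^b]|$, for each $b\in(0,\alpha)$;
\item $\sup_h|\E[h(Z_n)]-\E[h(Z)]|$, if $X_1\ge c$ a.s.\ for some $c>0$. The supremum is over locally absolutely continuous $h$ on $(0,\infty)$ with $|h'(x)|\le x^\gamma+x^{\gamma'}$, for fixed real $\gamma,\gamma'<\alpha-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate. For the others, integrate \eqref{eq:main} against $\mathrm dx$, $bx^{b-1}\ind_{\{x>0\}}\mathrm dx$ and $|h'(x)|\,\mathrm dx$ respectively. The first term has a finite integral when $\beta$ is close to $\alpha$ and $K$ is large. The integral of $F(a_nx)\ind_{\{a_nx\le1\}}$ is at most $(1+\E[(X_1)_-])/a_n$ in case (b), and at most $a_n^{-b}$ in case (c). In case (d) this function vanishes for $x<c/a_n$, so its integral is bounded by a fixed power of $a_n$, hence of $n$. For large $K$ the second term therefore contributes $O(1/n)$.
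\end{proof}

Up to a constant factor, the class in (d) contains the test functions of \cite[Theorem~3.1]{CP26}, whose proof first reduces to $X_1\ge1/2$. Those functions satisfy $h(x)=\E[h(Z)]-xg'(x)/\alpha+\int_x^\infty g'(y)y^{-\alpha}\dif y$, where $x|g'(x)|\le C_1x^\beta$ and $|(xg'(x))'|\le C_2x^\gamma$ with $\beta<\alpha$ and $\gamma<\alpha-1$. Differentiating gives $|h'(x)|\le C_2x^\gamma/\alpha+C_1x^{\beta-\alpha-1}$. The next corollary therefore extends \eqref{eq:CP}.

\begin{corollary}\label{cor:2RV}
Under the standing assumption, let $H\in\mathrm{2RV}_{-\alpha,\rho}$ with $\alpha>0$ and $\rho\le0$. Then \eqref{eq:main} and Corollary~\ref{cor:metrics} hold with $\eps(n)+|A(a_n)|$ in place of $r(n)$. If $\sum\lambda_l<\infty$, they hold with $1/n+|A(a_n)|$.
\end{corollary}

\begin{proof}
The function $a(t)=\inf\{y:T(y)\ge t\}$ is regularly varying with index $1/\alpha$, and $a(T(t))\sim t$. Hence there is a rate function equal to $\eps(t)+|A(a(t))|$ for large $t$. It satisfies (i) by the local uniformity in \eqref{eq:2RV}.
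\end{proof}

The term $\eps(n)$ cannot be improved, even when $H$ is exactly a power and the scaling is chosen freely.

\begin{proposition}\label{prop:sharp}
Let $\alpha>0$, $0<\nu\le1$ and $\delta_n=n^{-1}\sum_{l=1}^nl^{-\nu}$. There is a stationary sequence with values in $(1,\infty)$ such that $\lambda_l\le2l^{-\nu}$, $H(y)=y^{-\alpha}$ for $y\ge1$, and
\[
\inf_{a>0}\dK(M_n/a,Z)\asymp\dK(Z_n,Z)\asymp\eps(n)\asymp\delta_n .
\]
If $\alpha>1$, then also $\dW(Z_n,Z)\asymp\delta_n$.
\end{proposition}

\begin{remark}
If $g$ is nonincreasing and tends to $0$, then $t^{-1}\sup_{1\le u\le t}ug(u)+\eps(t)$ is a rate function that dominates $g$ and $\eps$. Consequently, under the standing assumption alone, convergence in law of $M_n/b_n$ to $Z$ implies $\E[(M_n/b_n)_+^b]\to\E[Z^b]$ for $0<b<\alpha$. For independent variables this is due to Pickands \cite{Pic68}.
\end{remark}

\begin{example}
Let the $X_i$ be independent with the discrete Hall--Weiss tail $\Fb(y)=\frac12\lfloor y\rfloor^{-\alpha}(1+\lfloor y\rfloor^{-\nu})$, $y\ge1$, where $\nu>0$. Then $H(y)=\frac12y^{-\alpha}(1+O(y^{-\min(1,\nu)}))$, so (i) holds with $r(t)=t^{-\min(1,\alpha,\nu)/\alpha}$. For $\nu<1<\alpha$ we get $\dW(Z_n,Z)=O(n^{-\nu/\alpha})$, whereas \cite[Example~3.5]{CP26} gives the exponent $(1-1/\gamma)\nu/\alpha$ for $\gamma\in(1,\alpha)$.
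\end{example}

\subsection{Auxiliary results}\label{s32}

In this subsection the level $y\in\R$ is fixed. Constants depend only on $(\lambda_l)$ and on the exponents in the statements, and never on $y$. We write $T=T(y)$, $p=\Fb(y)$, and
\[
G(n)=\P(M_n\le y),\qquad f(n)=1-G(n),\qquad \Delta(m,n)=G(m+n)-G(m)G(n).
\]
Let $\N(a,b]$ be the event that $X_i\le y$ for all $a<i\le b$. We identify events with their indicators, so that $\Delta(m,n)=\Cov(\N(-m,0],\N(0,n])$. By stationarity,
\[
p_n:=G(n)-G(n+1)=\P(M_n\le y,\,X_{n+1}>y)=\P(X_0>y,\,M_n\le y).
\]
The last expression shows that $p_n$ is nonincreasing, with $p_0=p$.

\begin{lemma}\label{lem:decay}
The mean $T$ is finite. For every $K>0$ we have $G(n)\le C F(y)(T/n)^K$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Keeping only the first and last thirds of a block gives
\[
G(3n)\le G(n)\big(G(n)+\lambda_n\big).
\]
The limit $g\le F(y)<1$ of $G$ thus satisfies $g\le g^2$, so $g=0$. Hence $G(3n)\le G(n)/9$ for large $n$, and $T<\infty$.

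Let $n_1$ be the least integer with $n_1\ge2\cdot3^KT$ and $\lambda_{n_1}\le3^{-K}/2$. Since $T\ge1$, we have $n_1\le CT$. Since $G(n)\le T/n$, we have $G(3n)\le3^{-K}G(n)$ for $n\ge n_1$. Iterating, and using $G(n)\le F(y)$, we obtain $G(n)\le F(y)(3n_1/n)^K$ for all $n\ge1$.
\end{proof}

Set $w(n)=\min\{f(n),G(\lfloor n/4\rfloor)\}$. The union bound and Lemma~\ref{lem:decay} give, for every $K>0$,
\begin{equation}\label{eq:w}
w(n)\le np,\qquad w(n)\le C(1+n/T)^{-K},\qquad \sum_{n\ge1}\sqrt{w(n)/n}\le C\sqrt T .
\end{equation}
With $k=\lceil n/2\rceil$, monotonicity gives $kp_k\le f(n)$ and $(k/2)p_k\le G(\lfloor k/2\rfloor)$. Therefore
\begin{equation}\label{eq:pk}
p_{\lceil n/2\rceil}\le4w(n)/n,\qquad n\ge1 .
\end{equation}
For $l\ge0$, let $\sigma_l=\sum_{j\ge\max(1,l/2)}\lambda_j$, which may be infinite. Note that $l\lambda_l\le2\sigma_l$.

\begin{lemma}\label{lem:cov}
Let $m,n\ge1$ and $l\ge0$. Then
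\begin{equation}\label{eq:cov2}
\big|\Cov(\N(-m,0],\N(l,l+n])\big|\le C\sqrt{\frac{w(m)w(n)}{mn}}\ \sum_{j=1}^{\max(m,n)}\lambda_{l+j}.
\end{equation}
If $\sigma_0<\infty$ and $\phi\in L^2(\cA_{\le0})$, then
\begin{equation}\label{eq:cov1}
\big|\Cov(\phi,\N(l,l+n])\big|\le C\sigma_l\sqrt{\frac{\Var(\phi)\,w(n)}{(l+1)\,n}} .
\end{equation}
The same bound holds for $\Cov(\N(-n,0],\phi)$ when $\phi\in L^2(\cA_{\ge l+1})$.
\end{lemma}

\begin{proof}
Let $I=0$ if $n=1$, and otherwise define $I$ by $n/4<2^I\le n/2$. The events $B_i=\N(2^i-1,n]$, $0\le i\le I$, are increasing, and
\[
\N(0,n]=\sum_{i=0}^IY_i,\qquad Y_I=\ind_{B_I},\qquad Y_i=-\ind_{B_{i+1}\setminus B_i}\quad(i<I).
\]
Each $Y_i$ is $\cA_{\ge2^i}$-measurable. For $i<I$,
\[
\Var(Y_i)\le G(n+1-2^{i+1})-G(n+1-2^i)\le2^ip_{\lceil n/2\rceil},
\]
while $\Var(Y_I)\le\min\{\P(B_I),1-\P(B_I)\}\le w(n)$. By \eqref{eq:pk},
\[
\Var(Y_i)\le4\cdot2^i\,w(n)/n,\qquad0\le i\le I .
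\]

Decompose $\N(l,l+n]$ in this way, and $\N(-m,0]$ in the same way with time reversed. The pieces with indices $i$ and $k$ are separated by a lag $l+2^i+2^k-1\ge l+2^{\max(i,k)}$. Summing first over the smaller index, we bound the covariance in \eqref{eq:cov2} by
\[
C\sqrt{\frac{w(m)w(n)}{mn}}\sum_{k:\,2^k\le\max(m,n)}2^k\lambda_{l+2^k}.
\]
Since $(\lambda_j)$ is nonincreasing, the last sum is at most twice the sum in \eqref{eq:cov2}.

Similarly, the left-hand side of \eqref{eq:cov1} is at most $2\sqrt{\Var(\phi)w(n)/n}\,\sum_{i\ge0}2^{i/2}\lambda_{l+2^i}$. For $l=0$ the series is at most $2\sigma_0$. For $l\ge1$, its terms with $2^i\le l$ add up to at most $C\sqrt l\,\lambda_l$, and the others to at most $l^{-1/2}\sum_{2^i>l}2^i\lambda_{2^i}$. Both are bounded by $C\sigma_l/\sqrt l$. The last assertion follows by time reversal.
\end{proof}

We now turn to the Stein identity. Put $q=1-1/T$, and let $S(n)=T^{-1}\sum_{k\ge n}G(k)$ be the tail of the equilibrium distribution of $\tau_y$. Summing the definition of $\Delta(n,m)$ over $m$ gives
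\begin{equation}\label{eq:R}
R(n):=G(n)-S(n)=-\frac1T\sum_{m\ge1}\Delta(n,m).
\end{equation}
Moreover $S(0)=1$, $R(0)=0$ and $S(n+1)=S(n)-G(n)/T=qS(n)-R(n)/T$. Solving this recursion, we find
\begin{equation}\label{eq:stein}
G(n)-q^n=R(n)-\frac1T\sum_{k=1}^{n-1}q^{n-1-k}R(k),\qquad n\ge1 .
\end{equation}

The next proposition is the key estimate. Its error decays at both ends of the distribution, which is what permits integration over the level.

\begin{proposition}\label{prop:rel}
For all $\delta\in(0,1)$ and $K>0$ there are $C$ and $n_0$ such that, for all $y\in\R$ and $n\ge n_0$,
\[
\big|\P(M_n\le y)-e^{-s}\big|\le C\eps(n)\min(s^{1-\delta},s^{-K}),\qquad\text{where }s=nH(y).
\]
\end{proposition}

\begin{proof}
Let $\psi(t)=t^{-1/2}(1+t)^{-K-1}$. The monotonicity of $\Lambda$ and $\eps$ gives $\Lambda(\max(m,n))\le\Lambda(T)(1+m/T)(1+n/T)$. By \eqref{eq:cov2} with $l=0$ and \eqref{eq:w},
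\begin{equation}\label{eq:dom}
|\Delta(n,m)|\le C\eps(T)\,\psi(n/T)\,\psi(m/T),\qquad |R(n)|\le C\eps(T)\,\psi(n/T).
\end{equation}
The second bound follows from the first because $T^{-1}\sum_{m\ge1}\psi(m/T)\le\int_0^\infty\psi<\infty$.

In \eqref{eq:stein}, the terms with $k\le n/2$ have $q^{n-1-k}\le e^{1-s/2}$, and together they contribute at most $C\eps(T)e^{-s/2}$. Those with $k>n/2$ have $|R(k)|\le C\eps(T)\psi(s)$, and $T^{-1}\sum_{j\ge0}q^j=1$. Finally, $|q^n-e^{-s}|\le CT^{-1}se^{-s}$. Hence
\begin{equation}\label{eq:coarse}
|G(n)-e^{-s}|\le C\eps(T)\psi(s),\qquad n\ge1 .
\end{equation}
If $n\ge T$, then $\eps(T)\le s\,\eps(n)$, and the claim follows.

Suppose now that $n_0\le n<T$. Choose $J$ so that $N=2^Jn\in[T,2T)$, and let $L=-\log G$. We have $\eps(T)\le\eps(n)\le\eps(n_0)$. If $n_0$ is large, \eqref{eq:coarse} therefore gives
\[
G(N)\ge e^{-2}/2,\qquad \big|\log\big(L(N)T/N\big)\big|\le C\eps(n).
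\]
For $k=2^jn$ with $0\le j<J$, both $G(2k)$ and $G(k)^2$ are bounded away from zero. By \eqref{eq:cov2} and $w\le f\le L$,
\[
|L(2k)-2L(k)|\le C|\Delta(k,k)|\le C\eps(k)w(k)\le C\eps(n)L(k).
\]
Thus $|\log(L(2k)/(2L(k)))|\le C\eps(n)$ if $n_0$ is large. Adding these inequalities, and using $J\le1+\log_2(1/s)$, we get
\[
|\log(L(n)/s)|\le z:=C\eps(n)\big(1+\log(1/s)\big).
\]
For $n_0$ large enough, $e^z\le Cs^{-\delta/2}$. Then $|G(n)-e^{-s}|\le|L(n)-s|\le s\,ze^z\le C\eps(n)s^{1-\delta}$.
\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:rate}, the values of $r$ at comparable arguments are comparable. We use this without comment, as well as $r(n)\ge c/n$.

\medskip\noindent
\emph{(i) implies (iii).} The function $H$ is regularly varying with index $-\alpha$, and for some $t_0\ge1$,
\begin{equation}\label{eq:step}
\big|\log\big(x^\alpha H(tx)/H(t)\big)\big|\le Cr(T(t)),\qquad t\ge t_0,\ 1\le x\le2 .
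\end{equation}
We have $T(a_n/x)<n\le T(a_n)$ for all $x>1$, so $T(a_n)\sim n$. Taking $t=a_n/x$ in \eqref{eq:step} and letting $x\downarrow1$ gives $nH(a_n)=1+O(r(n))$.

Let $b_n$ be any positive sequence with $nH(b_n)=1+O(r(n))$. Then $n^{1/(2\alpha)}\le b_n\le n^{2/\alpha}$ for large $n$. Fix $\beta$ and $K$, take a small $\delta\in(0,\alpha/2)$, and enlarge $t_0$ so that \eqref{eq:potter} holds for $t\ge t_0$. For $x>0$ put $s=nH(b_nx)$ and $s'=x^{-\alpha}$. We shall use
\begin{equation}\label{eq:elem}
|e^{-s}-e^{-s'}|\le\max(s,s')\,e^{-\min(s,s')}\,|\log(s/s')| .
\end{equation}

Let $x\ge1$. Then $s\le Cx^{-\alpha+\delta}$. Divide $[b_n,b_nx]$ into at most $1+\log_2x$ intervals whose endpoints have ratio at most $2$. Each endpoint $t$ satisfies $1\le T(t)/T(b_n)\le Cx^{2\alpha}$, so $r(T(t))\le Cx^\delta r(n)$ by \eqref{eq:rate}. Summing \eqref{eq:step} over these intervals gives $|\log(s/s')|\le Cx^{2\delta}r(n)$. By Proposition~\ref{prop:rel} and \eqref{eq:elem},
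\[
|\P(M_n\le b_nx)-\Phi_\alpha(x)|\le Cr(n)\big(x^{-(\alpha-\delta)(1-\delta)}+x^{-\alpha+3\delta}\big).
\]
This is at most $Cr(n)x^{-\beta}$ if $\delta$ is small enough.

Let $t_0/b_n\le x\le1$. Then $C^{-1}x^{-\alpha/2}\le s\le Cx^{-2\alpha}$. The same subdivision of $[b_nx,b_n]$, now with the lower bound in \eqref{eq:rate}, gives $|\log(s/s')|\le Cx^{-2\alpha k-1}r(n)$. The factor $e^{-\min(s,s')}$ in \eqref{eq:elem} absorbs any power of $1/x$, so $|e^{-s}-\Phi_\alpha(x)|\le Cr(n)x^K$. Proposition~\ref{prop:rel}, with exponent $2K/\alpha$, gives the same bound for $|\P(M_n\le b_nx)-e^{-s}|$.

Finally, let $x<t_0/b_n$. If $x>0$, then $\Phi_\alpha(x)\le Cx^{K+2\alpha}\le Cx^K/n$. Since $T(b_nx)\le T(t_0)$, Lemma~\ref{lem:decay} gives
\[
\P(M_n\le b_nx)\le C_{K'}\,n^{-K'}F(b_nx)\qquad\text{for every }K'>0 .
\]
When $b_nx\le1$, this is the second term in \eqref{eq:main}. When $b_nx>1$, we have $x^K\ge n^{-2K/\alpha}$, and the choice $K'=1+2K/\alpha$ gives the first term.

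\medskip\noindent
\emph{(iii) implies (ii).} Take $b_n=a_n$ and $[u,v]=[1,2]$.

\medskip\noindent
\emph{(ii) implies (i).} By Proposition~\ref{prop:rel}, $\exp(-nH(b_nx))=\Phi_\alpha(x)+O(r(n))$ uniformly on $[u,v]$. Hence
\begin{equation}\label{eq:loc}
nH(b_nx)=x^{-\alpha}\big(1+O(r(n))\big)\qquad\text{uniformly for }u\le x\le v .
\end{equation}
As $H$ is positive and nonincreasing, $b_n\to\infty$. Let $\zeta=\sqrt{v/u}$. By \eqref{eq:loc}, the ratio $H(b_{n+1}u)/H(b_n\zeta u)$ tends to $\zeta^\alpha>1$, so $b_{n+1}<\zeta b_n$ for large $n$.

For large $t$, let $n$ be the largest index with $b_nu\le t$. Then $n\to\infty$ with $t$, and $[t,\zeta t]\subset[b_nu,b_nv]$. Thus $T(t)\asymp n$, and \eqref{eq:loc} gives $H(tx)/H(t)=x^{-\alpha}(1+O(r(T(t))))$ uniformly for $1\le x\le\zeta$. Iterating a fixed number of times extends this to any compact subset of $(0,\infty)$, which proves (i). Combining it with \eqref{eq:loc} at $x=u$ shows that $nH(b_n)=1+O(r(n))$. \qed

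\subsubsection{Proof of Proposition~\ref{prop:sharp}}

We construct a sequence in which large values can occur in pairs that are far apart. Say that $V$ has \emph{scale} $c$ if $\P(V\le y)=e^{-c/y}$ for $y>0$. Scales add up under maxima of independent variables. Let $c_k=k^{-\nu}-(k+1)^{-\nu}$, and take independent variables $V_i$ of scale $1$ and $V_{i,k}$ of scale $c_k$, for $i\in\Z$ and $k\ge1$. Define
\[
\xi_i=\max\Big(V_i,\ \sup_{k\ge1}V_{i,k},\ \sup_{k\ge1}V_{i-k,k}\Big).
\]
Exactly $n+\min(n,k)$ of the pairs $\{i,i+k\}$ meet $\{1,\dots,n\}$. Therefore
\begin{equation}\label{eq:pairs}
\P\Big(\max_{1\le i\le n}\xi_i\le y\Big)=\exp\Big(-\frac{2n+D(n)}y\Big),\qquad D(n)=\sum_{1\le l\le n}l^{-\nu}.
\end{equation}

\emph{Mixing coefficients.} Fix $l\ge1$ and put $m=\lfloor l^\nu\rfloor$. The past $(\xi_i)_{i\le0}$ and the future $(\xi_i)_{i\ge l}$ are conditionally independent given $\mathcal G=\sigma(V_{i,k}:i\le0,\ i+k\ge l)$. The past is the coordinatewise maximum of three independent sequences: $(V_i)_{i\le0}$; the sequence $P_i=\sup_{k\ge l-i}V_{i,k}$; and a sequence $Q$ built from the $V_{i,k}$ with $i+k<l$. Only $P$ depends on $\mathcal G$. Its coordinates are independent, with scales $\mu_i=(l-i)^{-\nu}\le1/m$.

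Let $W_2,\dots,W_m$ be independent copies of the past divided by $m$, independent of $P$. Let $W_1$ be the maximum of $P$, a copy of $Q/m$, and a sequence of independent variables of scales $(1+\mu_i)/m-\mu_i\ge0$, the last two being independent of each other and of everything else. Then $W_1,\dots,W_m$ are i.i.d., and $(P,\max_jW_j)$ has the same law as $P$ jointly with the past. For any square-integrable function $g$ of the past, \eqref{eq:sym} gives
\[
\Var(\E[g\mid\mathcal G])=\Var(\E[g\mid P])\le\Var(g)/m .
\]
The same argument applies to the future, where the common part of $\xi_j$ has scale $j^{-\nu}\le1/m$. By conditional independence and the Cauchy--Schwarz inequality, $\lambda_l\le1/m\le2l^{-\nu}$.

\emph{Law of the maximum.} The mean waiting time $T_\xi$ of $(\xi_i)$ is the sum of \eqref{eq:pairs} over $n\ge0$. It is an increasing bijection from $(0,\infty)$ onto $(1,\infty)$. The sequence $X_i=T_\xi(\xi_i)^{1/\alpha}$ has the same mixing coefficients as $(\xi_i)$, and satisfies $H(y)=y^{-\alpha}$ for $y\ge1$. In particular $a_n=n^{1/\alpha}$ for $n\ge2$.

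The function $D$ is regularly varying with index $1-\nu$, tends to infinity, and is $o(n)$. By Potter's bounds and dominated convergence, as $z\to\infty$,
\[
T_\xi(2z)=z+O(1)-\sum_{n\ge1}e^{-n/z}\big(1-e^{-D(n)/(2z)}\big)=z-\tfrac12\Gamma(2-\nu)D(z)(1+o(1)).
\]
Put $s=x^{-\alpha}$. The solution of $T_\xi(2z)=n/s$ is $z=(n/s)\big(1+\frac12\Gamma(2-\nu)s^\nu\delta_n+o(\delta_n)\big)$. Substituting $y=2z$ in \eqref{eq:pairs}, we obtain, locally uniformly in $x>0$,
\begin{equation}\label{eq:lower}
-\log\P(Z_n\le x)=s\Big(1+\frac{\delta_n}2\big(1-\Gamma(2-\nu)s^\nu\big)+o(\delta_n)\Big).
\end{equation}
Thus $\dK(Z_n,Z)$ and $\dW(Z_n,Z)$ are at least $c\delta_n$ for large $n$. Corollary~\ref{cor:2RV} bounds the first, and the second if $\alpha>1$, by $C\eps(n)\le C'\delta_n$.

Suppose finally that $\dK(M_n/b_n,Z)=o(\delta_n)$ along a subsequence. Along it, $b_n/a_n\to1$ and
\[
\frac{\log\P(M_n\le b_n)}{\log\P(M_n\le2b_n)}=2^\alpha+o(\delta_n).
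\]
By \eqref{eq:lower}, this ratio equals $2^\alpha\big(1-\frac12\Gamma(2-\nu)(1-2^{-\alpha\nu})\delta_n+o(\delta_n)\big)$, a contradiction. \qed

\section{Expansions under summable mixing coefficients}\label{s4}

\subsection{Main results}

In this section $\sum_l\lambda_l<\infty$, so that $\eps(t)\asymp1/t$ and $\sigma_l\to0$. We describe clusters by the limits
\begin{equation}\label{eq:theta}
\theta_j=\lim_{y\to\infty}\P(M_j\le y\mid X_0>y),\qquad j\ge0,
\end{equation}
which appear in O'Brien's formula for the extremal index \cite{OBr87}. When they exist, they form a nonincreasing sequence with $\theta_0=1$, and we set
\[
\theta=\lim_{j\to\infty}\theta_j,\qquad \kappa=\sum_{j\ge0}\Big(\frac{\theta_j}\theta-1\Big).
\]

\begin{theorem}\label{thm:exp}
Under the standing assumption, suppose that $\sum_l\lambda_l<\infty$, that the limits \eqref{eq:theta} exist, and that $H\in\mathrm{2RV}_{-\alpha,\rho}$ with $\alpha>0$ and $\rho\le0$. Then $\theta>0$ and $\kappa<\infty$. Let $r_n=1/n+|A(a_n)|$ and, for $x>0$,
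\[
e_n(x)=-\Phi_\alpha(x)\Big(A(a_n)\,x^{-\alpha}\frac{x^\rho-1}\rho+\frac{\kappa x^{-\alpha}+(\frac12-\kappa)x^{-2\alpha}}n\Big).
\]
For all $\beta\in(0,\alpha)$ and $K>0$,
\begin{equation}\label{eq:exp}
\sup_{x>1/a_n}\frac{|\P(Z_n\le x)-\Phi_\alpha(x)-e_n(x)|}{\omega_{\beta,K}(x)}=o(r_n).
\end{equation}
Consequently:
\begin{enumerate}[(a)]
\item $\dK(Z_n,Z)\sim\sup_{x>0}|e_n(x)|\asymp r_n$;
\item $\dW(Z_n,Z)\sim\int_0^\infty|e_n(x)|\dif x\asymp r_n$, if $\alpha>1$ and $\E[(X_1)_-]<\infty$;
\item $\E[(Z_n)_+^b]-\E[Z^b]=-\int_0^\infty bx^{b-1}e_n(x)\dif x+o(r_n)$, for $0<b<\alpha$.
\end{enumerate}
\end{theorem}

For independent variables $\theta_j=1$ and $\kappa=0$. In that case the theorem shows that the Wasserstein rate of \cite{CP26} is the exact order, with or without atoms.

The next proposition expresses $H$ through finite-dimensional distributions. Its first part is an approximate form of Wald's identity.

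\begin{proposition}\label{prop:H}
Under the standing assumption, suppose that $\sum_l\lambda_l<\infty$. There is a constant $C$, depending only on $(\lambda_l)$, such that the following holds at every level $y$.
\begin{enumerate}[(i)]
\item For $l\ge0$ and $\phi\in L^2(\cA_{\ge l+1})$,
\[
\Big|\sum_{n\ge0}\E[\phi\,\ind_{\N(-n,0]}]-T(y)\E[\phi]\Big|\le C\sigma_l\sqrt{T(y)\Var(\phi)} .
\]
\item $\Fb(y)/C\le H(y)\le2\Fb(y)$.
\item For $l\ge1$, $\ \big|H(y)-\P(X_0>y,\,M_l\le y)\big|\le C\Fb(y)\big(l\Fb(y)+\sigma_l\big)$.
\end{enumerate}
\end{proposition}

\begin{example}
\begin{enumerate}
\item \emph{$m$-dependent sequences.} For $l=2m+2$ we have $\sigma_l=0$ and $0\le p_m-p_l\le l\Fb(y)^2$. By (ii) and (iii),
\[
H(y)=\P(X_0>y,\,M_m\le y)\,\big(1+O(1/T(y))\big).
\]
Condition (i) of Theorem~\ref{thm:main} can therefore be checked on this probability, which involves only the law of $(X_0,\dots,X_m)$.

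\item \emph{Stable autoregression.} Let $X_i=cX_{i-1}+Y_i$ be stationary, where $0<c<1$ and the $Y_i$ are i.i.d.\ symmetric $\alpha$-stable with $0<\alpha<2$. Recall that $\P(Y_1>y)=c_0y^{-\alpha}+O(y^{-2\alpha})$ for some $c_0>0$; see \cite[Section~2.5]{Zol86}.

By the Markov property, $\lambda_l$ is the maximal correlation of $X_0$ and $X_l$. By stability, $X_l$ can be realized as a sum of $k=\lfloor c^{-\alpha l}\rfloor$ i.i.d.\ variables, the first being $c^lX_0$ plus an independent variable and the others being independent of $X_0$. Hence $\lambda_l\le k^{-1/2}$ by \eqref{eq:sym}, and the coefficients are summable.

Let $u(z)=\ind_{\{z\le y\}}\P(Y_1>y-cz)$. Uniformly in $z\in\R$, as $y\to\infty$,
\[
u(z)=c_0y^{-\alpha}\Big(1+\alpha c\,\frac zy\,\ind_{\{|z|\le y\}}+O\big(\min(z^2/y^2,1)+y^{-\alpha}\big)\Big).
\]
Since $X_1$ is symmetric and $\E[\min(X_1^2/y^2,1)]=O(y^{-\alpha})$, this gives
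\[
\E[u(X_1)]=c_0y^{-\alpha}(1+O(y^{-\alpha})),\qquad\Var(u(X_1))=O(y^{-3\alpha}).
\]
Apply Proposition~\ref{prop:H}(i) with $l=0$ and $\phi=u(X_1)$. The sum there equals $\sum_{n\ge0}p_{n+1}=F(y)$, and $T(y)=O(y^\alpha)$ by (ii). Thus $H(y)=c_0y^{-\alpha}(1+O(y^{-\alpha}))$, and Theorem~\ref{thm:main} applies with $r(t)=1/t$ and $b_n=(c_0n)^{1/\alpha}$. We conclude that $M_n/b_n$ converges to $Z$ at rate $O(1/n)$ in Kolmogorov distance, for the moments of its positive part of order less than $\alpha$, and in Wasserstein distance if $\alpha>1$.
\end{enumerate}
\end{example}

\subsection{Proof of Proposition~\ref{prop:H}}

We return to the notation of Section~\ref{s32}. The quantity in (i) is $|\sum_{n\ge1}\Cov(\N(-n,0],\phi)|$, so (i) follows from Lemma~\ref{lem:cov} and \eqref{eq:w}.

For $l=0$ and $\phi=\ind_{\{X_1>y\}}$, the sum in (i) is $\sum_np_n=1$. Hence $|1-Tp|\le C\sqrt{Tp}$, and so $Tp\le C$. Together with \eqref{eq:H2F}, this proves (ii).

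For (iii), let $\phi$ be the indicator of $\N(l,2l]\cap\{X_{2l+1}>y\}$, whose mean is $p_l\le p$. The event $D_n=\N(-n,0]\setminus\N(-n,l]$ belongs to $\cA_{\le l}$ and has probability at most $lp_n$. Therefore
\[
0\le\E[\phi\,\ind_{\N(-n,0]}]-p_{n+2l}\le\P(D_n\cap\{X_{2l+1}>y\})\le lp_np+\lambda_l\sqrt{lp_np}.
\]
We have $\sum_{n\ge0}p_{n+2l}=G(2l)=1+O(lp)$. Also $\sum_{n\ge0}\sqrt{p_n}\le C\sqrt T$, by \eqref{eq:pk} and \eqref{eq:w}. Summing over $n$, and using (i), $Tp\le C$ and $l\lambda_l\le2\sigma_l$, we obtain $|1-Tp_l|\le C(lp+\sigma_l)$. It remains to multiply by $H(y)\le2p$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

We first show that the covariance of two adjacent blocks comes, to first order, from a cluster that straddles their common boundary. Let $E_l$ be the event that $y$ is exceeded both in $(-l,0]$ and in $(0,l]$.

\begin{lemma}\label{lem:boundary}
Suppose that $\sum_l\lambda_l<\infty$. For $l\ge1$ and $m,n>2l$,
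\[
\big|\Delta(m,n)-\P(E_l)G(m)G(n)\big|\le C(p\sigma_l+l^2p^2).
\]
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $C(p\sigma_l+l^2p^2)$. By \eqref{eq:cov1} and $w(n)\le np$, an event of probability at most $lp$ has covariance $\approx0$ with any event $\N(a,b]$ that lies on one side of it at a lag greater than $l$.

Let $B^-=\N(-m,-l]$ and $B^+=\N(l,n]$. Put $U=B^-\setminus\N(-m,0]$ and $V=B^+\setminus\N(0,n]$. These two events have probability at most $lp$, and they belong to $\cA_{\le0}$ and $\cA_{\ge1}$ respectively. We have
\[
\Delta(m,n)=\Cov(B^-,B^+)-\Cov(U,B^+)-\Cov(B^-,V)+\Cov(U,V).
\]
The first term is $\approx0$ by \eqref{eq:cov2}, and the next two are $\approx0$ by the opening remark. Since $\P(U)\P(V)\le l^2p^2$,
\[
\Delta(m,n)\approx\P(U\cap V)=\P(B^-\cap E_l\cap B^+).
\]

The probability that $y$ is exceeded both in $(-l,0]$ and in $(l,2l]$ is at most $l^2p^2+\lambda_l\,lp\approx0$. The same holds for $(-2l,-l]$ and $(0,l]$. We may therefore replace $B^-$ by $\N(-m,-2l]$ and $B^+$ by $\N(2l,n]$. Since $\P(E_l)\le lp$, the opening remark applies first on the right and then on the left, and gives
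\[
\Delta(m,n)\approx G(m-2l)\,\P(E_l)\,G(n-2l).
\]
Finally, $0\le G(k-2l)-G(k)\le2lp$ for $k\ge2l$.
\end{proof}

\begin{lemma}\label{lem:second}
Suppose that $\sum_l\lambda_l<\infty$ and that the limits \eqref{eq:theta} exist. Then $\theta>0$ and $\kappa<\infty$. If $y\to\infty$ and $n/T(y)\to s\in(0,\infty)$, then
\[
n\big(\P(M_n\le y)-e^{-nH(y)}\big)\longrightarrow-e^{-s}\Big(\kappa s+\big(\tfrac12-\kappa\big)s^2\Big).
\]
\end{lemma}

\begin{proof}
Divide Proposition~\ref{prop:H}(iii) by $p$, and let first $y$ and then $l$ tend to infinity. This gives $H(y)/p\to\theta$, and $\theta>0$ by part (ii) of that proposition. By inclusion--exclusion,
\[
\P(E_l)=2f(l)-f(2l)=\sum_{j<l}(p_j-p_{j+l}),\qquad\text{so}\qquad
T\,\P(E_l)\longrightarrow\kappa_l:=\sum_{j<l}\frac{\theta_j-\theta_{j+l}}\theta .
\]
On the other hand, $\P(E_l)=\Delta(l,l)+f(l)^2\le Cp+l^2p^2$ by \eqref{eq:cov2}. Hence $\kappa_l$ is bounded in $l$. Its terms are nonnegative and increase with $l$, so monotone convergence gives $\kappa_l\to\kappa<\infty$.

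Suppose that $n/T\to s>0$ and $m/T\to t>0$. Then $G(n)G(m)\to e^{-s-t}$ by \eqref{eq:coarse}. By Lemma~\ref{lem:boundary} and $Tp\le C$,
\[
\limsup\big|T\Delta(n,m)-\kappa_le^{-s-t}\big|\le C\sigma_l .
\]
Letting $l\to\infty$, we get $T\Delta(n,m)\to\kappa e^{-s-t}$.

Write the sums in \eqref{eq:R} and \eqref{eq:stein} as integrals over $t$, with summation index $\lceil tT\rceil$. Since $T\eps(T)\le C$, the bounds \eqref{eq:dom} provide the integrable majorant $C\psi(t)$ in both cases. From \eqref{eq:R} we obtain
\[
TR(n)\longrightarrow-\int_0^\infty\kappa e^{-s-t}\dif t=-\kappa e^{-s},
\]
and then from \eqref{eq:stein},
\[
T\big(G(n)-q^n\big)\longrightarrow-\kappa e^{-s}+\int_0^se^{-(s-t)}\kappa e^{-t}\dif t=\kappa(s-1)e^{-s}.
\]
Add $T(q^n-e^{-n/T})\to-se^{-s}/2$, and multiply by $n/T\to s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
We have $H(a_n)\le1/n<H(a_nx)$ for $0<x<1$. Letting $x\uparrow1$ in the locally uniform relation \eqref{eq:2RV} gives $nH(a_n)=1+o(r_n)$. Hence, locally uniformly in $x>0$,
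\[
nH(a_nx)=x^{-\alpha}\Big(1+A(a_n)\frac{x^\rho-1}\rho\Big)+o(r_n).
\]
Apply Lemma~\ref{lem:second} with $y=a_nx_n$, for arbitrary sequences $x_n\to x\in(0,\infty)$. This shows that
\[
\P(Z_n\le x)-\Phi_\alpha(x)-e_n(x)=o(r_n)
\]
locally uniformly on $(0,\infty)$.

Choose $\beta'\in(\beta,\alpha)$ and $K'>K$. By Corollary~\ref{cor:2RV} and the explicit form of $e_n$, the same difference is at most $Cr_n\omega_{\beta',K'}(x)$ in modulus for all $x>1/a_n$. The ratio $\omega_{\beta',K'}/\omega_{\beta,K}$ vanishes at $0$ and at infinity, and \eqref{eq:exp} follows.

On $x\le1/a_n$, the function $|e_n|$ is bounded by every negative power of $n$, up to a constant, and Lemma~\ref{lem:decay} gives $\P(Z_n\le x)\le C_Kn^{-K}F(a_nx)$ for every $K$. The same superpolynomial decay holds for $\Phi_\alpha$. Taking the supremum, or integrating as in Corollary~\ref{cor:metrics}, therefore yields (c), and yields (a) and (b) with errors $o(r_n)$.

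It remains to check that the leading terms in (a) and (b) have order $r_n$. The function multiplying $A(a_n)$ in $e_n$ vanishes at $x=1$ without being identically zero, while the function multiplying $1/n$ equals $-1/(2e)$ there. These two functions are thus linearly independent. As all norms on their span are equivalent, $\sup|e_n|\asymp r_n$, and $\int_0^\infty|e_n|\asymp r_n$ when $\alpha>1$.
\end{proof}

\end{document}
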